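\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Rew}{\mathsf{Reward}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\pd}{p_{\mathsf{data}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}

\title{Reward guidance without distortion:\\ within a factor of two of optimal for every data distribution}
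\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guidance is known to raise the expected reward of a diffusion model. For general data, however, this guarantee neither compares the gain with the best possible one nor keeps the samples distributed like the data. We obtain both properties when the reward is the inner product of a Gaussian prompt with an arbitrary feature map. Our sampler uses one network, trained without trajectories by the reward-reweighted score matching of Jiao, Chen and Li. It generates a sequence of drafts and adds the features of each draft to the prompt. For every data distribution, its outputs, pooled over prompts, have exactly the law of the data. At every KL budget, its reward is within a factor $2+\eta$ of that of the best sampler with this property, for any $\eta>0$. For bounded features, the number of drafts is logarithmic in the guidance strength, and the network needs to be accurate only on its training distribution. The proof combines an exact formula for the reward with a sharp converse: no distortion-free sampler earns more than the area under the minimum mean squared error curve of the features. As by-products, this area determines Gaussian suprema within a factor of two, and the probability flow ODE attains at least half of the noise--sample correlation of optimal transport.
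\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model produces data by running a noising process backwards with the help of learned score functions \citep{ho2020,song2021}. Most applications ask for more than a typical sample. The user supplies a prompt, a reward measures how well a sample fits that prompt, and the sampler is steered toward high reward. The difficulty is to do so while the outputs continue to look like the data.

\subsection{Guided generation and its price}

\paragraph{Reward-guided diffusion.}
The standard formulation maximizes the expected reward minus a KL penalty \citep{fan2023}. Solving it by reinforcement learning takes simulated trajectories and a new training run for each penalty. \citet{jiao2025} proposed a much cheaper method. They learn the score of a reward-reweighted distribution by weighted denoising score matching, and add a multiple of the difference between that score and the original one to the backward process. They prove that this raises the expected reward for general data distributions, and they recover classifier-free guidance \citep{ho2021} as a special case of their framework.

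\paragraph{What remains open.}
Their theorem leaves three issues unresolved. First, it gives the sign of the gain but does not compare it with what any other method could achieve. Second, guidance changes the output distribution. Even after pooling over all prompts, it can inflate the samples or erase part of the data (Section~\ref{sec:examples}). Third, their stability analysis measures score errors along the guided process, whereas training controls them on noised data. We therefore ask:
\begin{quote}
\emph{Can a single trajectory-free training run give nearly optimal reward at every KL budget, for every data distribution, without distorting that distribution?}
\end{quote}

\subsection{Main contributions: a distortion-free sampler and a matching converse}

We answer this question affirmatively for rewards $\langle c,\phi(x)\rangle$, where $c$ is a Gaussian prompt embedding and $\phi$ is any square-integrable feature map. This inner product is the form of the CLIP score \citep{radford2021}. Call a sampler \emph{distortion-free} if its outputs, pooled over prompts, have exactly the law of the data. For such a sampler, every statistic that ignores the prompt, including FID, precision and recall, behaves as it does on real data.

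Our sampler alternates between two operations:
\begin{align*}
\text{prompt}_k&=\text{prompt}_{k-1}+\text{step}_k\cdot\text{features}(\text{draft}_{k-1}),\\
\text{draft}_k&\sim\text{reward-guided-sampler}(\text{prompt}_k).
\end{align*}
We prove the following.
\begin{itemize}
\item \emph{Exact fidelity.} The sampler is distortion-free for any number of rounds and any step sizes, and its reward is given by an exact formula (Theorem~\ref{thm:ach}).
\item \emph{A sharp converse.} No distortion-free sampler, whatever its computational cost, earns more than the area under the minimum mean squared error (MMSE) curve of the features. The constant $1$ in this bound cannot be improved (Theorem~\ref{thm:conv}).
\item \emph{Optimality within a factor of two.} Our sampler earns half of that area in the limit of small steps. It is therefore within a factor $2+\eta$ of optimal at every KL budget, with no smoothness, concavity or dimension assumption (Theorem~\ref{thm:main}).
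\item \emph{No distribution shift.} In each round, the prompt has the distribution on which the network was trained. Errors add up across rounds and are not amplified by the guidance strength (Theorem~\ref{thm:stab}).
\end{itemize}
To our knowledge, this is the first approximation guarantee for distortion-free guidance that holds for all data distributions.

\subsection{Organization}
Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:main} states the algorithm and the results. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:related} discusses earlier work. The main proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes. The appendices prove the corollaries and treat imperfect networks.

\section{Background}
\label{sec:background}

Throughout, $\|\cdot\|$ is the Euclidean norm and $I(\cdot\,;\cdot)$ is mutual information in nats. For a random vector $Z$, we write $\Var(Z)=\E\|Z-\E Z\|^2$, and similarly for conditional variances.

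\subsection{Diffusion models and reward guidance}

Let $X_0\sim\pd$ take values in $\R^d$, and let $X_t=\sqrt{1-t}\,X_0+\sqrt t\,\epsilon$ with $\epsilon\sim\N(0,I_d)$. Given a positive integrable function $r$, let $X_0^{r}$ have law proportional to $r(x)\pd(\dd x)$, and define $X_t^r$ by the same noising. The sampler of \citet{jiao2025} is
\begin{align}\label{eq:sde}
\dd Y_t=\Big(\frac12Y_t+(1-w)\nabla\log p_{X_{1-t}}(Y_t)+w\nabla\log p_{X^r_{1-t}}(Y_t)\Big)\frac{\dd t}{t}+\frac{\dd B_t}{\sqrt t},
\end{align}
where $w$ is the guidance scale. They learn the reweighted score by minimizing
\begin{align}\label{eq:loss}
\E\big[r(X_0)\,\|\epsilon-\mathsf{NN}(X_t,t)\|^2\big].
\end{align}
For an external reward $r^{\mathsf{ext}}$, they take $r=\exp(\beta r^{\mathsf{ext}})$.

We use \eqref{eq:sde} only at $w=1$, where it is the backward process of $X^r$ and returns a sample of $X_0^r$. The guidance strength is then set by $\beta$. The main text assumes exact scores and exact simulation; Appendix~\ref{sec:stability} removes both assumptions.

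\subsection{Prompt-dependent rewards and distortion-free samplers}

Let $\phi:\R^d\to\R^m$ be measurable with $\E\|\phi(X_0)\|^2<\infty$. We consider
\[
r^{\mathsf{ext}}(x,c)=\langle c,\phi(x)\rangle,\qquad c\sim\N(0,I_m).
\]
This reward is an arbitrary function of $x$: every centered Gaussian random reward of finite rank has this form. In particular, a general prompt covariance can be absorbed into $\phi$.

A \emph{sampler} is a Markov kernel $q(\cdot\mid c)$. With $Y\sim q(\cdot\mid c)$, define
\[
\Rew(q)=\E\langle c,\phi(Y)\rangle,\qquad
\Cost(q)=\E_c\,\KL\big(q(\cdot\mid c)\,\|\,\pd\big).
\]
The unguided model has reward $0$ and cost $0$. The sampler is \emph{distortion-free} if $Y\sim\pd$, in which case $\Cost(q)=I(c;Y)$. Our benchmark is
\begin{align}\label{eq:opt}
\OPT(\kappa)=\sup\big\{\Rew(q):\ q\text{ is distortion-free and }\Cost(q)\le\kappa\big\},\qquad 0\le\kappa\le\infty .
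\end{align}
The supremum includes samplers with full knowledge of $\pd$ and unlimited computation.

\section{Main results}
\label{sec:main}

\subsection{Guidance with prompt feedback: algorithm and theory}

\subsubsection{Intuition: the prompts that training actually sees}

For $\beta\ge0$ and $v\in\R^m$, define
\begin{align}\label{eq:r}
r_{\beta,v}(x)=\exp\Big(\beta\langle v,\phi(x)\rangle-\frac{\beta^2}{2}\|\phi(x)\|^2\Big),
\qquad p^{\beta,v}(\dd x)\propto r_{\beta,v}(x)\,\pd(\dd x).
\end{align}
When the features have unit norm, as in CLIP, $r_{\beta,v}$ is a constant multiple of the exponentiated reward of \citet{jiao2025}. Let $\xi\sim\N(0,I_m)$ be independent of $X_0$, and write
\[
V_\beta=\beta\phi(X_0)+\xi,\qquad \nu_\beta=\text{the law of }V_\beta .
\]

\begin{lemma}\label{lem:train}
The conditional law of $X_0$ given $V_\beta=v$ is $p^{\beta,v}$. Moreover, if $c\sim\N(0,I_m)$ is independent of $X_0$, then every measurable $\ell\ge0$ satisfies
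\[
\E\big[r_{\beta,c}(X_0)\,\ell(X_0,c)\big]=\E\big[\ell(X_0,V_\beta)\big].
\]
\end{lemma}
\begin{proof}
The function $v\mapsto r_{\beta,v}(x)$ is the density of $\N(\beta\phi(x),I_m)$ with respect to $\N(0,I_m)$. This gives the second claim, and Bayes' rule gives the first.
\end{proof}

Suppose that we train one prompt-conditioned network by averaging the loss \eqref{eq:loss} over prompts. By Lemma~\ref{lem:train}, the averaged loss is
\begin{align}\label{eq:loss2}
\E\big[r_{\beta,c}(X_0)\,\|\epsilon-\mathsf{NN}(X_t,t,c,\beta)\|^2\big]
=\E\big[\|\epsilon-\mathsf{NN}(X_t,t,V_\beta,\beta)\|^2\big].
\end{align}
The right side has no importance weights and needs no trajectories, however large $\beta$ is. Drawing $\beta$ at random during training gives one network for all guidance strengths.

Equation~\eqref{eq:loss2} also shows that the network is trained on prompts from $\nu_\beta$, while users supply prompts from $\nu_0=\N(0,I_m)$. These two laws can be nearly singular. If we could replace the user's prompt by one with law $\nu_\beta$, the network would be used on its training distribution. By Lemma~\ref{lem:train}, the pooled output would also be exactly $\pd$. The task is to make this replacement while keeping the reward high for the \emph{original} prompt.

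\subsubsection{The algorithm}

Fix a schedule $0=\beta_0<\beta_1<\dots<\beta_K=\beta$, and put $\delta_k=\beta_k-\beta_{k-1}$. Given the prompt $c$, the \emph{feedback sampler} computes
\begin{subequations}\label{eq:alg}
\begin{align}
v_0&=c, & Y^{(0)}&\sim\pd,\\
v_k&=v_{k-1}+\delta_k\,\phi(Y^{(k-1)}), & Y^{(k)}&\sim p^{\beta_k,v_k},\qquad k=1,\dots,K,
\end{align}
\end{subequations}
and returns $Y^{(K)}$. Each draft is one run of \eqref{eq:sde} with $w=1$, $r=r_{\beta_k,v_k}$ and fresh noise.

\subsubsection{Theoretical guarantees}

All our bounds are expressed through the MMSE curve of the features,
\[
M(s)=\E\,\Var\big(\phi(X_0)\mid V_s\big),\qquad s\ge0,
\]
which is bounded and non-increasing. Define
\begin{align}\label{eq:AI}
\cA(\beta)=\int_0^\beta M(s)\,\dd s,\qquad
\cI(\beta)=\int_0^\beta sM(s)\,\dd s=I(X_0;V_\beta).
\end{align}
The last equality is the I-MMSE relation \citep{guo2005}. Our first theorem describes the feedback sampler.

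\begin{theorem}[Fidelity and reward]\label{thm:ach}
For every schedule, the feedback sampler $q$ is distortion-free and has $\Cost(q)\le\cI(\beta)$. Its reward satisfies
\begin{align}
\Rew(q)&=\frac12\sum_{k=1}^K\delta_k\,\E\big\|\phi(Y^{(K)})-\phi(Y^{(k-1)})\big\|^2\label{eq:identity}\\
&\ge\frac12\sum_{k=1}^K\delta_kM(\beta_k)+\frac12\beta M(\beta).\label{eq:lower}
\end{align}
\end{theorem}

Like the identity of \citet[Theorem~1]{jiao2025}, formula \eqref{eq:identity} writes the gain as an accumulated square along the run. Here the square can be bounded below by a quantity that depends on the data alone. As the steps shrink, the sum in \eqref{eq:lower} converges to the area $\cA(\beta)$. The next theorem shows that the same area limits every competitor.

\begin{theorem}[Converse]\label{thm:conv}
Every distortion-free sampler $q$ satisfies, for every $\beta>0$,
\begin{align}\label{eq:converse}
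\Rew(q)\le\frac{\Cost(q)}{\beta}+\int_0^\beta\Big(1-\frac s\beta\Big)M(s)\,\dd s .
\end{align}
Consequently, $\OPT(\cI(\beta))\le\cA(\beta)$ for all $\beta>0$, and $\OPT(\infty)\le\cA(\infty)$.
\end{theorem}

The main ingredient is the following comparison, which may be of independent interest. It says that reweighting the output of a Gaussian channel by a log-concave function cannot increase the information that the channel carries, for any input law.

\begin{lemma}\label{lem:info}
Let $Z$ take finitely many values in $\R^m$. Let $f:\R^m\to\R$ be convex and $C^2$, with bounded first and second derivatives. Suppose that, given $Z=z$, the vector $U$ has density proportional to
\[
u\mapsto\exp\big(-\tfrac12\|u-z\|^2-f(u)\big).
\]
Then $I(Z;U)\le I(Z;Z+\xi)$, where $\xi\sim\N(0,I_m)$ is independent of $Z$.
\end{lemma}

Together, Theorems~\ref{thm:ach} and \ref{thm:conv} give our main result.

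\begin{theorem}[Optimality within a factor of two]\label{thm:main}
Let $\pd$ be any distribution, let $\phi\in L^2(\pd)$, and let $0<\eta\le1$.
\begin{itemize}
\item[(a)] For every $\kappa\in(0,\infty]$, there is a schedule for which the feedback sampler $q$ is distortion-free and
\[
\Cost(q)\le\kappa,\qquad \Rew(q)\ge\frac{\OPT(\kappa)}{2+\eta}.
\]
\item[(b)] Suppose that $\|\phi\|\le1$. For every $\beta>0$, the conclusion of (a) holds with $\kappa=\cI(\beta)$ for the schedule
\[
\beta_k=\beta\,(1+\eta/4)^{k-K},\qquad 1\le k\le K,
\]
where $K$ is the smallest positive integer for which $\beta_1^2\le\log(1+\eta/4)$. Thus $K=O\big(\eta^{-1}\log(2+\beta/\sqrt\eta)\big)$.
\end{itemize}
\end{theorem}

The schedule in part (b) does not depend on $\pd$, $\phi$, $d$ or $m$. We add three remarks.

\begin{remark}[When the loss is smaller]
Since $\cA(\beta)\le\beta M(0)$, the bound \eqref{eq:lower} gives, in the limit of small steps, at least a fraction $\frac12(1+M(\beta)/M(0))$ of $\OPT(\cI(\beta))$. The sampler is therefore essentially optimal as long as $V_\beta$ is too noisy to estimate the features.
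\end{remark}

\begin{remark}[Samplers that do distort]
A sampler with pooled law $\bar q$ has cost $\KL(\bar q\,\|\,\pd)+I(c;Y)$. If $\phi\in L^2(\bar q)$, we can apply Theorem~\ref{thm:main} with $\bar q$ as the data distribution. The resulting feedback sampler has the same pooled law, no larger cost, and at least a fraction $1/(2+\eta)$ of the reward. Any larger advantage of fine-tuning must therefore come from changing the pooled distribution.
\end{remark}

\begin{remark}[Other prompt distributions]
Theorem~\ref{thm:ach} holds, with the same proof, for any centered prompt law with finite second moments. One draws $\xi$ from that law, defines $p^{\beta,v}$ as the conditional law of $X_0$ given $V_\beta=v$, and reads $\cI(\beta)$ as $I(X_0;V_\beta)$. Our converse does use the Gaussian assumption.
\end{remark}

\subsection{Consequences for specific models}

The proofs for this subsection are in Appendix~\ref{sec:cor}.

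\subsubsection{KL-regularized fine-tuning}

For the penalized objective, the right guidance strength is a fixed function of the penalty. One network thus serves all penalties without tuning.

\begin{corollary}\label{cor:reg}
Let $\gamma>0$ and $\beta=1/(4\gamma)$. As $\max_k\delta_k\to0$, the feedback sampler $q$ satisfies
\[
\liminf\big\{\Rew(q)-\gamma\,\Cost(q)\big\}\ \ge\ \frac37\,\sup_{q'\text{ distortion-free}}\big\{\Rew(q')-\gamma\,\Cost(q')\big\}.
\]
\end{corollary}

\subsubsection{A single-pass sampler and the probability flow ODE}

The intermediate drafts can be replaced by their mean features. Let $\mu_s(v)=\E[\phi(X_0)\mid V_s=v]$, which is a least-squares regression in $\R^m$.

\begin{corollary}\label{cor:ode}
Suppose that $\phi$ is bounded. Solve
\begin{align}\label{eq:ode}
\frac{\dd v_s}{\dd s}=\mu_s(v_s),\qquad v_0=c,
\end{align}
and return one sample from $p^{\beta,v_\beta}$. This sampler is distortion-free, has cost at most $\cI(\beta)$, and has reward at least $\frac12\cA(\beta)\ge\frac12\OPT(\cI(\beta))$.
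\end{corollary}

For bounded data and $\phi(x)=x$, equation \eqref{eq:ode} is the probability flow ODE \citep{song2021}, parametrized by the signal amplitude $s$ and started from the noise $c$. In this case $\OPT(\infty)$ is the value of $\E\langle c,X_0\rangle$ under the optimal transport plan. \citet{khrulkov2023} conjectured that the flow is optimal transport, and \citet{lavenant2022} disproved this. Letting $\beta\to\infty$ in Corollary~\ref{cor:ode} shows that, in every dimension, the flow attains at least half of the optimal correlation.

\subsubsection{Suprema of Gaussian processes}

For a probability measure $\lambda$ on $\R^m$, let $\cA_\lambda$ denote $\cA(\infty)$ when $\phi(X_0)\sim\lambda$.

\begin{corollary}\label{cor:sup}
For every finite $T\subset\R^m$,
\[
\frac12\sup_\lambda\cA_\lambda\ \le\ \E\max_{z\in T}\langle c,z\rangle\ \le\ \sup_\lambda\cA_\lambda,
\]
where $\lambda$ ranges over the probability measures on $T$.
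\end{corollary}

Two-sided estimates of this kind, with unspecified universal constants, are the subject of the majorizing measure theorem \citep{fernique1975,talagrand1987}. Section~\ref{sec:related} explains which part of Corollary~\ref{cor:sup} is new.

\section{Examples}
\label{sec:examples}

The following examples can be computed by hand.

\paragraph{Gaussian data.}
Let $\pd=\N(0,I_d)$ and $\phi(x)=x$. With $r=\exp(\beta\langle c,x\rangle)$, the sampler \eqref{eq:sde} returns $\N(w\beta c,I_d)$. Its reward is $w\beta d$ and its pooled law is $\N(0,(1+w^2\beta^2)I_d)$. This law becomes singular with respect to the data once the reward is much larger than $d^{3/4}$.

In contrast, \eqref{eq:ode} gives $v_\beta=\sqrt{1+\beta^2}\,c$. The output is then $\N(\rho c,(1-\rho^2)I_d)$ with $\rho=\beta/\sqrt{1+\beta^2}$. There is no distortion, and the reward $\rho d$ tends to $\OPT(\infty)=d$. Here $M(s)=d/(1+s^2)$ and $\cA(\infty)=\pi d/2$, so no sampler can be guaranteed more than a fraction $2/\pi$ of the area.

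A variant shows that one round is not enough. For $j=1,\dots,n$, take $4^j$ independent Gaussian coordinates with standard deviation $4^{-j}$. Then $\OPT(\infty)=n$. With $K=1$, formula \eqref{eq:identity} gives the reward
\[
\beta M(\beta)=\sum_{j=1}^n\frac{\beta4^{-j}}{1+\beta^216^{-j}},
\]
which is bounded uniformly in $\beta$ and $n$.

\paragraph{A two-component mixture.}
Let $\phi(x)=x$. Let $\pd$ put mass $1/2$ on the first basis vector and spread mass $1/2$ uniformly on the unit sphere. Consider the exact tilt $p^{\beta,c}$, which maximizes the KL-regularized objective when distortion is allowed. As $d\to\infty$, the spherical average of $e^{\beta\langle c,x\rangle}$ tends to $e^{\beta^2/2}$ in probability. The pooled mass of the first component therefore tends to
\[
\E\Big[\frac{e^{\beta c_1}}{e^{\beta c_1}+e^{\beta^2/2}}\Big]\le\frac12\E\,e^{\beta c_1/2-\beta^2/4}=\frac12e^{-\beta^2/8}.
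\]
Exact fine-tuning thus nearly erases half of the data. The feedback sampler keeps this mass at $1/2$ for every $\beta$.

\paragraph{Orthogonal features.}
Let $\phi(X_0)$ be uniform on the $m$ basis vectors. Then $\OPT(\infty)=\E\max_ic_i=(1+o(1))\sqrt{2\log m}$. On the other hand, $M\le1$ and $\int_0^\infty sM(s)\,\dd s\le\log m$, which together imply $\cA(\infty)\le\sqrt{2\log m}$. Hence the constant $1$ in Theorem~\ref{thm:conv} is best possible.

\section{Other related work}
\label{sec:related}

\paragraph{Guidance.}
Besides \citet{jiao2025}, improvement guarantees for general data appear in \citet{li2025} and \citet{azangulov2025}. The latter also prove that the guided SDE stays in the support of the data. \citet{metzer2026} study the trade-off between alignment and KL divergence under classifier-free guidance, and \citet{luo2026} study how guidance activates score errors. \citet{skreta2025} and \citet{dandapanthula2026} correct guided samplers toward the exponential tilt, which is itself not distortion-free. \citet{moitra2026} show that steering a given model can be computationally hard even for quadratic rewards. Our results do not conflict with theirs, since we assume that the regression \eqref{eq:loss2} has been solved accurately.

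\paragraph{Ingredients of the sampler.}
The right side of \eqref{eq:loss2} is a familiar loss. It combines conditioning on embeddings \citep{ramesh2022} with noise augmentation of the condition \citep{ho2022}. Viewed in feature space, the recursion \eqref{eq:alg} is the stochastic deblending iteration of \citet{heitz2023}, and its limit \eqref{eq:ode} is a rectified flow \citep{liu2023}. It is known from those works that such dynamics preserve the marginal laws. Our contribution is to run them on the prompt, to compute the resulting reward, and to compare it with the optimum. We borrow the term ``distortion-free'' from watermarking \citep{kuditipudi2024}, where the average is taken over a secret key.

\paragraph{Gaussian processes and information theory.}
The benchmark \eqref{eq:opt} is an information-constrained optimal transport problem \citep{bai2023}. \citet{liu2025,liu2026} characterizes its value up to universal constants by a rate--distortion integral. \citet{zadik2026} relates Gaussian suprema to the area under the MMSE curve. The order of magnitude of $\OPT$ and the left inequality in Corollary~\ref{cor:sup} should therefore be regarded as known. To our knowledge, the upper bound with constant $1$ is new, as is an explicit sampler that comes within a factor of two of it.

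The proof of Lemma~\ref{lem:info} uses the drift of \citet{follmer1985}. It extends, to channels with feedback, a theorem of \citet{aishwarya2025}: contracting the input of a Gaussian channel lowers the entropy of its output.

\section{Analysis}
\label{sec:analysis}

\subsection{Preliminaries}

We use three classical facts.
\begin{itemize}
\item[(F1)] \emph{Information in a channel with feedback} \citep{kadota1971}. Let $Z$ take finitely many values, let $S$ be any random element, and let $B$ be a Brownian motion independent of $(Z,S)$. Suppose that $U_0=0$ and $\dd U_t=b_t(Z,U_t)\,\dd t+\dd B_t$, where $b$ is bounded and uniformly Lipschitz in its last argument. Then
\[
I(Z;U_{[0,t]}\mid S)=\frac12\int_0^t\E\,\Var\big(b_u(Z,U_u)\mid S,U_{[0,u]}\big)\,\dd u .
\]
This is the usual formula, applied conditionally on $S$.
\item[(F2)] \emph{Derivative of the MMSE} \citep{payaro2009}. Let $Z$ be bounded, and let $W_\tau=\tau Z+B_\tau$ for an independent Brownian motion $B$. The conditional law of $Z$ given $W_{[0,\tau]}$ depends only on $W_\tau$, and
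\[
\frac{\dd}{\dd\tau}\E\,\Var(Z\mid W_\tau)=-\E\,\|\Cov(Z\mid W_\tau)\|_{\mathrm F}^2 .
\]
\item[(F3)] \emph{Covariance bound} \citep{brascamp1976}. A density proportional to $e^{-\psi}$ with $\nabla^2\psi\succeq a^{-1}I$ has covariance matrix at most $aI$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:ach}}

Write $Z_k=\phi(Y^{(k)})$, and let $\Pi_s$ be the joint law of $(X_0,V_s)$.

\paragraph{Step 1: the law of each round.}
We claim that
\begin{align}\label{eq:laws}
(Y^{(k)},v_k)\sim\Pi_{\beta_k}\quad(0\le k\le K),\qquad (Y^{(k-1)},v_k)\sim\Pi_{\beta_k}\quad(1\le k\le K).
\end{align}
The first relation holds for $k=0$ because $Y^{(0)}$ and $c$ are independent. Suppose that it holds for $k-1$. Then $\xi_{k-1}=v_{k-1}-\beta_{k-1}Z_{k-1}$ is standard Gaussian and independent of $Y^{(k-1)}$. By \eqref{eq:alg}, $v_k=\beta_kZ_{k-1}+\xi_{k-1}$, which is the second relation. In particular, $v_k\sim\nu_{\beta_k}$. By Lemma~\ref{lem:train}, $Y^{(k)}$ is drawn from the conditional law of $\Pi_{\beta_k}$ given its second coordinate. This proves the first relation for $k$.

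It follows that $Y^{(K)}\sim\pd$. Since $c\to v_K\to Y^{(K)}$ is a Markov chain,
\[
\Cost(q)=I(c;Y^{(K)})\le I(v_K;Y^{(K)})=\cI(\beta).
\]

\paragraph{Step 2: the reward identity.}
Summing the updates gives $c=v_K-\sum_k\delta_kZ_{k-1}$. By \eqref{eq:laws}, $\E\langle v_K,Z_K\rangle=\beta\,\E\|Z_K\|^2$. Since $\beta=\sum_k\delta_k$, we obtain
\[
\E\langle c,Z_K\rangle=\sum_{k=1}^K\delta_k\big(\E\|Z_K\|^2-\E\langle Z_{k-1},Z_K\rangle\big)
=\frac12\sum_{k=1}^K\delta_k\,\E\|Z_K-Z_{k-1}\|^2 .
\]
The last step uses $\E\|Z_{k-1}\|^2=\E\|Z_K\|^2$.

\paragraph{Step 3: the lower bound.}
The drafts from round $k$ onward depend on the past only through $v_k$. Hence $Z_{k-1}$ and $Z_K$ are conditionally independent given $v_k$, and
\[
\E\|Z_K-Z_{k-1}\|^2\ge\E\,\Var(Z_{k-1}\mid v_k)+\E\,\Var(Z_K\mid v_k).
\]
The first term equals $M(\beta_k)$ by \eqref{eq:laws}. The second is at least $\E\,\Var(Z_K\mid v_k,v_K)=\E\,\Var(Z_K\mid v_K)=M(\beta)$. Multiplying by $\delta_k/2$ and summing proves \eqref{eq:lower}. \qed

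\subsection{Proof of Lemma~\ref{lem:info}}

\paragraph{Step 1: realizing $U$ as the endpoint of a diffusion.}
For $0\le t\le1$, define
\[
h_t(z,u)=\E\exp\big(\langle z,u+\sqrt{1-t}\,\xi\rangle-f(u+\sqrt{1-t}\,\xi)\big),\qquad b_t(z,u)=\nabla_u\log h_t(z,u).
\]
For $t<1$, let $\pi=\pi_{t,z,u}$ be the probability density proportional to
\[
y\mapsto\exp\Big(\langle z,y\rangle-f(y)-\frac{\|y-u\|^2}{2(1-t)}\Big).
\]
We can differentiate $h_t$ either inside the expectation or through the Gaussian kernel. This gives two formulas:
\begin{align}\label{eq:b}
b_t(z,u)=z-\E_\pi[\nabla f(y)]=\frac{\E_\pi[y]-u}{1-t}.
\end{align}
By the first formula, $b_t$ is bounded for each $z$. Its Jacobian $\nabla_ub_t=\Cov_\pi(\nabla f)-\E_\pi[\nabla^2f]$ is also bounded, uniformly in $t$. Hence, for a Brownian motion $B$ independent of $Z$, the equation
\[
\dd U_t=b_t(Z,U_t)\,\dd t+\dd B_t,\qquad U_0=0,
\]
has a unique strong solution.

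For fixed $z$, the process $h_t(z,B_t)$ is a martingale. By It\^o's formula, $h_1(z,B_1)/h_0(z,0)$ is therefore the Girsanov density of the drift $b_t(z,\cdot)$. So, given $Z=z$, the endpoint $U_1$ has density proportional to $h_1(z,u)e^{-\|u\|^2/2}$. Thus $(Z,U_1)$ has the law of $(Z,U)$.

\paragraph{Step 2: the drift is a contraction in $z$.}
The second formula in \eqref{eq:b} gives $\nabla_zb_t=\Cov_\pi(y)/(1-t)$. Since $f$ is convex, (F3) gives $0\preceq\nabla_zb_t\preceq I_m$. Therefore
\begin{align}\label{eq:contract}
\|b_t(z,u)-b_t(z',u)\|\le\|z-z'\|\qquad\text{for all }z,z',u\in\R^m.
\end{align}

\paragraph{Step 3: running both channels together.}
Let $W_\tau=\tau Z+B'_\tau$, where the Brownian motion $B'$ is independent of $(Z,B)$. Let $\mathcal F_{t,\tau}$ be generated by $U_{[0,t]}$ and $W_{[0,\tau]}$, and put
\[
J(t,\tau)=I(Z;U_{[0,t]},W_{[0,\tau]}),\qquad e(t,\tau)=\E\,\Var(Z\mid\mathcal F_{t,\tau}).
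\]
The function $e$ is non-increasing in each argument.

A variance is half the expected squared distance between two independent copies. Since $U_t$ is $\mathcal F_{t,\tau}$-measurable, \eqref{eq:contract} yields $\Var(b_t(Z,U_t)\mid\mathcal F_{t,\tau})\le\Var(Z\mid\mathcal F_{t,\tau})$. Apply (F1) to $U$ with $S=W_{[0,\tau]}$, and then to $W$ with $S=U_{[0,t]}$. By the chain rule, for $0<\Delta\le1-t$,
\begin{align*}
J(t+\Delta,\tau)-J(t,\tau)&\le\frac12\int_t^{t+\Delta}e(u,\tau)\,\dd u\le\frac\Delta2\,e(t,\tau),\\
J(t,\tau+\Delta)-J(t,\tau)&=\frac12\int_\tau^{\tau+\Delta}e(t,u)\,\dd u\ge\frac\Delta2\,e(t,\tau+\Delta).
\end{align*}
Let $D$ be the largest value of $\|Z\|$. Every conditional covariance matrix of $Z$ has Frobenius norm at most $D^2$. Applying (F2) conditionally on $U_{[0,t]}$ thus gives $e(t,\tau)-e(t,\tau+\Delta)\le D^4\Delta$. Subtracting the two lines above, we find
\begin{align}\label{eq:swap}
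J(t+\Delta,\tau)\le J(t,\tau+\Delta)+\frac{D^4\Delta^2}{2}.
\end{align}

\paragraph{Step 4: exchanging one channel for the other.}
Take $\Delta=1/N$, and sum \eqref{eq:swap} over $(t,\tau)=(j/N,\,1-(j+1)/N)$ for $j=0,\dots,N-1$. The sum telescopes to $J(1,0)\le J(0,1)+D^4/(2N)$. Letting $N\to\infty$ gives
\[
I(Z;U)\le J(1,0)\le J(0,1)=I(Z;W_1)=I(Z;Z+\xi),
\]
where the first equality is the sufficiency statement in (F2). \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

In Steps 1 and 2, suppose that $Z=\phi(X_0)$ takes finitely many values $z_1,\dots,z_n$, with probabilities $\lambda_i>0$. For $s>0$, define
\[
\Psi(s)=\sup\Big\{\E\langle c,Z\rangle-\frac1sI(c;Z)\Big\},
\]
where the supremum is over all couplings of $c\sim\N(0,I_m)$ and $Z\sim\lambda$.

\paragraph{Step 1: the optimal coupling has information at most $\cI(s)$.}
For $a\in\R^n$, put
\[
f_a(u)=\log\sum_i\lambda_ie^{s\langle u,z_i\rangle-a_i},\qquad
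\pi^a_i(u)=\lambda_ie^{s\langle u,z_i\rangle-a_i-f_a(u)},\qquad
\Gamma_s(a)=\E f_a(c)+\sum_i\lambda_ia_i .
\]
Consider any coupling, and let $\pi'(c)$ be the conditional law of $Z$ given $c$. Expanding the KL divergence and using $\E\pi_i'(c)=\lambda_i$ gives
\begin{align}\label{eq:dual}
s\,\E\langle c,Z\rangle-I(c;Z)=\Gamma_s(a)-\E\,\KL\big(\pi'(c)\,\|\,\pi^a(c)\big)\qquad\text{for every }a.
\end{align}

The function $\Gamma_s$ is smooth, and it does not change when a constant is added to all coordinates of $a$. On the hyperplane $\sum_i\lambda_ia_i=0$, it is at least $\max_i(\log\lambda_i-a_i)$, which tends to infinity with $\|a\|$. Hence $\Gamma_s$ has a minimizer $a^\star$. The first-order condition reads $\E\pi_i^{a^\star}(c)=\lambda_i$, so $\pi^{a^\star}$ defines a coupling. By \eqref{eq:dual}, this coupling attains $\Psi(s)$.

Under this coupling, the density of $c$ given $Z=z_i$ is proportional to
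\[
u\mapsto\exp\big(-\tfrac12\|u-sz_i\|^2-f_{a^\star}(u)\big).
\]
The function $f_{a^\star}$ is a log-sum-exp of finitely many affine functions, so it is convex and has bounded first and second derivatives. Lemma~\ref{lem:info}, applied to $sZ$, shows that the optimal coupling satisfies
\begin{align}\label{eq:key}
I(c;Z)\le I(Z;sZ+\xi)=\cI(s).
\end{align}

\paragraph{Step 2: integrating over $s$.}
Let $0<s'<s$, and use the optimal coupling for $s$ as a candidate for $s'$. By \eqref{eq:key},
\[
\Psi(s)-\Psi(s')\le\cI(s)\Big(\frac1{s'}-\frac1s\Big).
\]
Sum this over a partition of $[s_0,\beta]$ and let the mesh tend to zero. Since $\cI$ is continuous, we get
\[
\Psi(\beta)\le\Psi(s_0)+\int_{s_0}^\beta\frac{\cI(s)}{s^2}\,\dd s.
\]
To bound $\Psi(s_0)$, take $s=s_0$ and $a_i=s_0^2\|z_i\|^2/2$ in \eqref{eq:dual}. Jensen's inequality gives $\E f_a(c)\le0$, so $\Psi(s_0)\le s_0\E\|Z\|^2/2$. Letting $s_0\to0$ and using \eqref{eq:AI} with Fubini's theorem, we arrive at
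\begin{align}\label{eq:finite}
\Psi(\beta)\le\int_0^\beta\frac{\cI(s)}{s^2}\,\dd s=\int_0^\beta\Big(1-\frac s\beta\Big)M(s)\,\dd s .
\end{align}

\paragraph{Step 3: general feature distributions.}
Let $Y$ be the output of a distortion-free sampler $q$, and put $Z=\phi(Y)$. Choose finitely valued functions $Z^{(n)}$ of $Z$ that converge to $Z$ in $L^2$. Let $M_n$ be the MMSE curve of $Z^{(n)}$. Data processing gives $I(c;Z^{(n)})\le\Cost(q)$, so \eqref{eq:finite} implies
\[
\E\langle c,Z^{(n)}\rangle\le\frac{\Cost(q)}\beta+\int_0^\beta\Big(1-\frac s\beta\Big)M_n(s)\,\dd s .
\]
The left side converges to $\Rew(q)$. For every bounded continuous $g:\R^m\to\R^m$,
\[
M_n(s)\le\E\|Z^{(n)}-g(sZ^{(n)}+\xi)\|^2\longrightarrow\E\|Z-g(sZ+\xi)\|^2 .
\]
Such functions are dense in $L^2(\nu_s)$, so $\limsup_nM_n(s)\le M(s)$. The functions $M_n$ are uniformly bounded, and the reverse Fatou lemma now gives \eqref{eq:converse}.

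The integral in \eqref{eq:converse} equals $\cA(\beta)-\cI(\beta)/\beta$. Hence $\OPT(\cI(\beta))\le\cA(\beta)$.

\paragraph{Step 4: an unlimited budget.}
If $\Cost(q)<\infty$, letting $\beta\to\infty$ in \eqref{eq:converse} gives $\Rew(q)\le\cA(\infty)$. Otherwise, fix $0<\rho<1$ and run $q$ on the prompt $c'=\rho c+\sqrt{1-\rho^2}\,\xi$. The new sampler is distortion-free, and its cost is at most $I(c;c')<\infty$. Its reward is $\rho\,\Rew(q)$, because $\E[c\mid c']=\rho c'$. Apply the finite-cost bound and let $\rho\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
If $M\equiv0$, the claim is trivial. Otherwise $\cA(\beta)>0$ for all $\beta>0$. Since $M$ is bounded and monotone, $\sum_k\delta_kM(\beta_k)\to\cA(\beta)$ as $\max_k\delta_k\to0$. If $\kappa=\cI(\beta)$ for some finite $\beta$, the claim follows from Theorems~\ref{thm:ach} and \ref{thm:conv} by taking a fine enough schedule.

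If there is no such $\beta$, continuity gives $\cI(\beta)<\kappa$ for all $\beta$, so every schedule meets the budget. Each has reward at most $(m\,\E\|\phi(X_0)\|^2)^{1/2}$, so \eqref{eq:lower} forces $\cA(\infty)<\infty$. Since $\OPT(\kappa)\le\cA(\infty)$, it suffices to take $\beta$ large and the schedule fine.

\paragraph{Part (b).}
Put $\zeta=\eta/4$. When $\|\phi\|\le1$, every conditional covariance matrix $\Sigma$ of the features satisfies $\|\Sigma\|_{\mathrm F}^2\le\operatorname{tr}\Sigma$. By (F2) with $\tau=s^2$, this gives $M(s)\ge e^{-s^2}M(0)$. Hence $M(0)\le(1+\zeta)M(\beta_1)$.

The schedule satisfies $\delta_2=\zeta\delta_1$ and $\delta_{k+1}=(1+\zeta)\delta_k$ for $k\ge2$. Since $M$ is non-increasing,
\[
\cA(\beta)\le\delta_1M(0)+\sum_{k=1}^{K-1}\delta_{k+1}M(\beta_k)\le(1+2\zeta)\sum_{k=1}^K\delta_kM(\beta_k).
\]
By Theorems~\ref{thm:ach} and \ref{thm:conv}, $\Rew(q)\ge\cA(\beta)/(2+4\zeta)\ge\OPT(\cI(\beta))/(2+\eta)$. \qed

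\section{Conclusion}
\label{sec:conclusion}

For Gaussian prompts and inner-product rewards, reward-reweighted score matching supports much more than reward improvement. With feedback on the prompt, one trained network preserves the data distribution exactly and comes within a factor of two of the best distortion-free sampler at every KL budget.

Our results have clear limits. Fidelity holds after pooling over prompts; it cannot hold for each prompt if the reward is to increase. Optimality is proved only for Gaussian prompts. We do not bound the number of samples needed to train the network, and we report no experiments. Finally, we do not know whether the factor two is tight. The Gaussian example leaves open the possibility that the sampler always earns a fraction $2/\pi$ of the area.

\appendix

\section{Proofs of the corollaries}
\label{sec:cor}

\paragraph{Proof of Corollary~\ref{cor:reg}.}
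By Theorem~\ref{thm:ach}, the left side is at least
\[
\mathcal L(M)=\int_0^\beta\Big(\frac12-\gamma s\Big)M(s)\,\dd s+\frac\beta2M(\beta).
\]
By \eqref{eq:converse} with $1/\gamma$ in place of $\beta$, the supremum on the right is at most
\[
\mathcal U(M)=\int_0^{1/\gamma}(1-\gamma s)M(s)\,\dd s.
\]
Both expressions are linear in $M$. Moreover, $M=\int_0^\infty\mathbf 1\{M>u\}\,\dd u$, and each set $\{M>u\}$ is empty or an interval starting at $0$. It therefore suffices to prove $\mathcal L\ge\frac37\mathcal U$ for the indicator of such an interval.

Let the interval have length $x/\gamma$. If it does not contain $\beta$, then $x\le1/4$ and
\[
\mathcal L=\frac{x(1-x)}{2\gamma}\ge\frac37\cdot\frac{x(2-x)}{2\gamma}=\frac37\,\mathcal U.
\]
If it contains $\beta$, then $\mathcal L=7/(32\gamma)$ and $\mathcal U\le1/(2\gamma)$, so $\mathcal L\ge\frac7{16}\mathcal U\ge\frac37\mathcal U$. \qed

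\paragraph{Proof of Corollary~\ref{cor:ode}.}
The field $\mu_s(v)$ is smooth and bounded. Its Jacobian is $s\,\Cov(\phi(X_0)\mid V_s=v)$, so it is uniformly Lipschitz for $s\le\beta$. For every smooth compactly supported $\psi$,
\[
\frac{\dd}{\dd s}\E\psi(V_s)=\E\langle\nabla\psi(V_s),\phi(X_0)\rangle=\E\langle\nabla\psi(V_s),\mu_s(V_s)\rangle .
\]
Thus $(\nu_s)$ solves the continuity equation of this field. For a bounded Lipschitz field, the only such solution is the image of $\nu_0$ under the flow \citep[Section~8.1]{ambrosio2008}. Hence $v_s\sim\nu_s$.

Let $Y$ be the output and $Z=\phi(Y)$. By Lemma~\ref{lem:train}, $(Y,v_\beta)$ has the law of $(X_0,V_\beta)$. Fidelity and the cost bound follow as in Theorem~\ref{thm:ach}. Since $c=v_\beta-\int_0^\beta\mu_s(v_s)\,\dd s$,
\[
\E\langle c,Z\rangle=\int_0^\beta\E\langle Z-\mu_s(v_s),Z\rangle\,\dd s
=\frac12\int_0^\beta\Big(\E\|Z-\mu_s(v_s)\|^2+\E\|Z\|^2-\E\|\mu_s(v_s)\|^2\Big)\dd s .
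\]
Because $v_s\sim\nu_s$, we have $\E\|Z\|^2-\E\|\mu_s(v_s)\|^2=M(s)$. The reward is therefore at least $\cA(\beta)/2$, and Theorem~\ref{thm:conv} completes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:sup}.}
Let $\OPT_\lambda$ denote $\OPT(\infty)$ for $\pd=\lambda$ and $\phi(x)=x$. Clearly $\OPT_\lambda\le\E\max_{z\in T}\langle c,z\rangle$, with equality when $\lambda$ is the law of the maximizer. Theorems~\ref{thm:ach} and \ref{thm:conv} give $\frac12\cA_\lambda\le\OPT_\lambda\le\cA_\lambda$. Take the supremum over $\lambda$. \qed

\section{Time discretization and stability}
\label{sec:stability}

In practice, round $k$ samples from a kernel $\widehat p_k(\cdot\mid v)$ produced by a learned score and a discretized SDE. We measure its error on the training distribution of prompts:
\[
\varepsilon_k=\E_{v\sim\nu_{\beta_k}}\TV\big(\widehat p_k(\cdot\mid v),\,p^{\beta_k,v}\big),\qquad \varepsilon=\sum_{k=0}^K\varepsilon_k .
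\]

\begin{theorem}\label{thm:stab}
Let $\widehat Y^{(K)}$ be the output of \eqref{eq:alg} with the kernels $\widehat p_k$. The laws of $(c,\widehat Y^{(K)})$ and $(c,Y^{(K)})$ are within total variation distance $\varepsilon$. In particular, the pooled law of $\widehat Y^{(K)}$ is within $\varepsilon$ of $\pd$. If $\|\phi\|\le1$ on $\R^d$, the two rewards differ by at most $2(\varepsilon\sqrt m+\sqrt\varepsilon)$.
\end{theorem}

\begin{proof}
Run the two samplers on the same prompt, and couple their drafts maximally as long as all earlier drafts agree. If the first disagreement occurs in round $k$, both samplers used the prompt $v_k$ of the exact sampler in that round. By \eqref{eq:laws}, $v_k\sim\nu_{\beta_k}$, so this event has probability at most $\varepsilon_k$.

Hence the event $\mathcal E$ that the outputs differ has probability at most $\varepsilon$, which proves the first claim. The rewards differ by at most $2\,\E[\|c\|\mathbf 1_{\mathcal E}]$. Since $\E\|c\|\le\sqrt m$ and $\Var(\|c\|)\le1$, the Cauchy--Schwarz inequality gives $\E[\|c\|\mathbf 1_{\mathcal E}]\le\varepsilon\sqrt m+\sqrt\varepsilon$.
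\end{proof}

Each $\varepsilon_k$ is the error of an ordinary conditional diffusion model, so existing convergence theory applies to it. For example, \citet{chen2023} analyze the exponential integrator for the Ornstein--Uhlenbeck process with horizon $T\ge1$ and $N\gtrsim LT$ equal steps. Suppose that the target has second moment $m_2$, its noised scores are $L$-Lipschitz with $L\ge1$, and the time-averaged mean squared score error is $\varepsilon_{\mathsf{score}}^2$. They bound the KL divergence between the target and the output by a constant multiple of
\[
(m_2+d)e^{-T}+T\varepsilon_{\mathsf{score}}^2+\frac{dT^2L^2}{N}.
\]
Assume that the same $L$ works for every $p^{\beta_k,v}$. Averaging over $v\sim\nu_{\beta_k}$ and applying Pinsker's inequality then bounds $\varepsilon_k^2$ by the same expression. In it, $m_2=\E\|X_0\|^2$, and $\varepsilon_{\mathsf{score}}^2$ is the score error under the joint law of $(X_t,V_{\beta_k})$. This is the law that appears in the training loss \eqref{eq:loss2}, so no change of measure is needed.

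\end{document}
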